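\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Noise Thresholds for Envy-Freeness Among Pairwise Separated Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that items are drawn independently from a distribution under which no two agents have proportional values. Dang et al.\ (2026) showed that, given enough items, an envy-free allocation can be found with high probability even after an adversary slightly perturbs every value. The permitted perturbation is an unspecified constant that depends on the distribution. For $n$ agents with values in $[0,1]$, their proof never gives more than $1/(4n)$. We ask how large this constant can be made.

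Assume that every agent has mean value at least $\beta$, and that the mean-normalized values of every two agents differ by at least $\Delta$ with probability at least $p$. Fix $\beta\le 1/2$ and a small $\Delta$. For all large $n$ and all $p$ below an absolute constant, we prove that the largest noise tolerated by every such distribution is $\Theta(1/\Lambda)$, where
\[
\Lambda=\min\Big\{\log n,\ \sqrt{\log n\cdot\log\big(1+\tfrac{1}{p\log n}\big)}\Big\}.
\]
The impossibility result places the agents on a hypercube. It forces envy of order at least $\sqrt{m/n}/\Lambda$ with $m\ge n$ items, even when the algorithm knows the distribution. The matching algorithm is efficient, does not know the distribution, and also handles worst-case separated valuations. The dependence on $\Delta$ is tight up to a factor $O(\log(1/\Delta))$.
\end{abstract}

\section{Introduction}

Differences between agents are what make exact fairness possible with indivisible items. Barbanel~\cite{Bar} proved that if no two agents have the same normalized measure over a cake, then the cake can be divided so that each agent strictly prefers her own piece. Strict preferences leave room for error. Dang, Halpern, Makur, Psomas, Singh and Verma~\cite{Dang} use this room to divide items under inaccurate preferences. Their Theorem~3 considers items whose value vectors are drawn i.i.d.\ from a distribution $\D$ under which no two agents are proportional. It provides a constant $c_\D>0$ such that an envy-free allocation can be found with high probability from any estimates with error at most $c_\D$.

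That theorem does not say how accurate the estimates must be. Its proof takes $c_\D$ to be a quarter of the per-item margin of a strongly envy-free allocation. Some agent receives at most a $1/n$ fraction of the items, so for values in $[0,1]$ this constant is at most $1/(4n)$.

The hypothesis of the theorem, however, involves only two agents at a time. If every two agents disagree by $\Delta$ on some of the items, then noise much smaller than $\Delta$ cannot make any two of them look alike. One might therefore expect noise of order $\Delta$ to be harmless for any number of agents.

We show that this expectation is false, and we quantify the loss. A large group of agents can be impossible to satisfy at a noise level that every small subgroup tolerates. The loss depends both on the number of agents and on how often they disagree.

\subsection{Our Contributions}

There are $n$ additive agents and $m$ items, with values in $[0,1]$. We call $\D$ \emph{$(\beta,\Delta,p)$-separated} if every agent has mean value at least $\beta$ and, after each agent's values are divided by their mean, every two agents differ by at least $\Delta$ with probability at least $p$. Every distribution on $[0,1]^n$ covered by \cite[Theorem~3]{Dang} is separated for some positive parameters. Our results are governed by
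\begin{equation}\label{eq:Lambda}
\Lambda=\Lambda(n,p)=\min\Big\{\log n,\ \sqrt{\log n\cdot\log\big(1+\tfrac{1}{p\log n}\big)}\Big\}.
\end{equation}

\noindent\textbf{Stochastic true valuations.} Our first result limits the noise that any algorithm can tolerate.
\begin{itemize}[leftmargin=*]
\item For large $n$ and small $\Delta$ and $p$, we construct a $(1/2,\Delta,p)$-separated distribution on which noise $O(\Delta/\Lambda)$ defeats every algorithm (Theorem~\ref{thm:lower}). For every $m\ge n$, the envy is $\Omega\big((\Delta/\Lambda)\sqrt{m/n}\big)$ with probability $1-\exp(-\Omega(n^{1/4}))$.
\item The algorithm may know $\D$, so the adversary must shift the agents' conditional expected values without changing the distribution of their true values. We arrange this by giving each item a uniformly random phase, which the adversary rotates slightly.
\end{itemize}

\noindent\textbf{Worst-case true valuations.} Our second result is an algorithm that matches the construction.
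\begin{itemize}[leftmargin=*]
\item For every $(\beta,\Delta,p)$-separated valuation matrix, a robust linear program followed by randomized rounding tolerates noise of order $\beta^2\Delta/(\Lambda\log\frac{2}{\beta\Delta})$ (Theorem~\ref{thm:upper}). For fixed $\beta$ and $\Delta$, it finds an envy-free allocation with probability $1-1/n$ once $m$ is a large multiple of $np^{-2}\log^3 n$.
\item The same guarantee holds for items drawn from an unknown separated distribution (Corollary~\ref{cor:stochastic}).
\end{itemize}

Hence, for fixed $\beta\le1/2$ and fixed small $\Delta$, the noise threshold is $\Theta(1/\Lambda)$, uniformly over large $n$ and $p$ below an absolute constant (Corollary~\ref{cor:threshold}). The main regimes are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
Frequency of disagreement & $p\ge 1/\log n$ & $1/n\le p\le 1/\log^2 n$ & $p\le 1/n$\\
\midrule
Noise threshold & $\Theta(\sqrt p)$ & $\Theta\big(1/\sqrt{\log n\,\log(1/p)}\big)$ & $\Theta(1/\log n)$\\
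\bottomrule
\end{tabular}
\end{center}
When $\Delta\to0$, our two bounds differ by a factor $O(\log(1/\Delta))$. We remove this factor only for $p\ge1/\log n$, and we have not optimized the dependence on $\beta$.

\subsection{Additional Related Work}

Envy-freeness under exactly known random values was studied by Dickerson et al.~\cite{Dic}, and later in \cite{MS,BG}. Gagushin, Mertzanidis and Psomas~\cite{GMP} obtain quantitative guarantees from distances between normalized valuations, including the Euclidean distance. Their setting has no noise. Our regime $p\ge1/\log n$ is the one in which a Euclidean argument is optimal. Li et al.~\cite{LLSS,LMSS} count noisy queries whose errors are random and can be reduced by repetition. Konev et al.~\cite{KPKP} study the cost of repairing an EF1 allocation after a perturbation. To our knowledge, \cite[Theorem~3]{Dang} is the only earlier guarantee in our model. The lower bound in \cite[Theorem~6]{Dang} concerns deterministic algorithms and identical estimates.

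The plan of solving a linear program and rounding it comes from \cite{Dang}. Our program resembles multiclass linear separation, where pairwise separability is known not to imply joint separability; see Borgwardt~\cite{Bor}. Our analysis is related to the localization of electrical flows. Schild, Rao and Srivastava~\cite{SRS} bounded the average length of the electrical flow across an edge by $O(\log^2n)$, and Gurel-Gurevich, Nachmias and Sachdeva~\cite{GNS} improved this to $O(\log n)$. We borrow from \cite{GNS,BDKY} the idea of controlling the gradient of a random-walk kernel by its entropy. Bounding a gradient through a nonlinear test function is classical for elliptic equations; see, e.g., \cite{BoG}. The new analytic ingredient is the dependence on $p$ in Lemma~\ref{lem:local}(c).

\section{Preliminaries}

The agents are $[n]$, with $n\ge2$, and the items are $[m]$. Agent $i$ has true value $v^*_{ij}\in[0,1]$ for item $j$, and $v_i^*(S)=\sum_{j\in S}v^*_{ij}$. We write $\avg_j$ for $\frac1m\sum_{j=1}^m$. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Unless stated otherwise, the constants in asymptotic notation are absolute from here on. Note that $\Lambda\ge1/2$ for all $n\ge2$ and $p\le1$.

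\paragraph{Allocations and Fairness.} An allocation is a partition $(A_1,\dots,A_n)$ of all the items. The envy of $i$ for $k$ is $v_i^*(A_k)-v_i^*(A_i)$. An allocation is \emph{envy-free} if no envy is positive.

\paragraph{Inaccurate Preference Model.} An \emph{$\varepsilon$-adversary} sees $v^*$ and produces estimates $\hat v$, possibly at random, with $|\hat v_{ij}-v^*_{ij}|\le\varepsilon$ for all $i,j$. The algorithm sees $\hat v$, and its own random bits are independent of $(v^*,\hat v)$. In the stochastic setting, the columns of $v^*$ are i.i.d.\ draws from $\D$. An adversary is then the same as a joint law of $(v^*,\hat v)$ that has the correct first marginal and obeys the error bound.

\begin{definition}[Separation]
Let $\beta,\Delta,p\in(0,1]$. A distribution $\D$ on $[0,1]^n$ is \emph{$(\beta,\Delta,p)$-separated} if $X\sim\D$ satisfies $\E X_i\ge\beta$ for all $i$, and
\[
\Pr\left[\,\left|\frac{X_i}{\E X_i}-\frac{X_k}{\E X_k}\right|\ge\Delta\right]\ge p\qquad\text{for all }i\ne k.
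\]
A matrix is $(\beta,\Delta,p)$-separated if the uniform distribution over its columns is.
\end{definition}

\section{Stochastic True Valuations}\label{sec:lower}

This section proves the impossibility result. Section~\ref{sec:cube} constructs a family of functions on the hypercube. Section~\ref{sec:dist} turns them into a separated distribution, and Section~\ref{sec:adv} describes the adversary.

\begin{theorem}[Lower bound for worst-case noise]\label{thm:lower}
There are absolute constants $n_0,c_0,C>0$ such that the following holds for all $n\ge n_0$ and $\Delta,p\in(0,c_0]$. There is a $(1/2,\Delta,p)$-separated distribution $\D$ with a density and, for every $m\ge n$, a $(C\Delta/\Lambda)$-adversary against which every algorithm has maximum envy at least
\[
\frac{\Delta}{44\Lambda}\sqrt{\frac mn}
\]
with probability at least $1-\exp(-n^{1/4}/40)$. The algorithm may be randomized, and it may know both $\D$ and the adversary's randomized strategy.
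\end{theorem}

Since $\D$ has a density, it satisfies the non-identical condition of \cite[Theorem~3]{Dang}. The construction uses the parameters
\[
\ell=\min\left\{\left\lfloor\frac{\log_2n}{4}\right\rfloor,\left\lfloor\frac1{9e^8p}\right\rfloor\right\},\qquad
K=\min\left\{\frac\ell4,\ \sqrt{\frac\ell8\log\frac1{9p\ell}}\right\},\qquad
\kappa=\frac{4\Delta}{K}.
\]
We choose $n_0$ and $c_0$ so that $\ell\ge16$. Appendix~\ref{app:lower} verifies that
\begin{equation}\label{eq:params}
4\le\sqrt\ell\le K\le\frac\ell4,\qquad \frac{e^{-8K^2/\ell}}{9\ell}\ge p,\qquad c\Lambda\le K\le\Lambda .
\end{equation}

\subsection{A Circulation on the Hypercube}\label{sec:cube}

For $x\in\{\pm1\}^\ell$ and $b\in[\ell]$, let $x^b$ be $x$ with coordinate $b$ flipped. A \emph{type} is a pair $(a,\sigma)\in[\ell]\times\{\pm1\}^\ell$. Given a type, define
\[
S(x)=\sum_{b\ne a}\sigma_b\,x_ax_b .
\]
The function $\kappa S$ can jump by much more than $\kappa$ across direction $a$, and these jumps will separate the agents. However, each monomial $x_ax_b$ responds to a flip of $a$ exactly as it responds to a flip of $b$. The large difference in direction $a$ can therefore be cancelled by corrections of size $O(\kappa)$ in the other directions.

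The next lemma adapts this idea in two ways. It truncates the function so that it stays bounded, and it realizes the corrections as multiplication by complex numbers $1+\ii\alpha$.

\begin{lemma}\label{lem:cube}
If $c_0$ is small enough, then for every type there are functions $u:\{\pm1\}^\ell\to\mathbb C$ and $\alpha:\{\pm1\}^\ell\times[\ell]\to\R$, both invariant under $x\mapsto-x$, such that:
\begin{enumerate}[label=(\roman*)]
\item $1/2\le|u(x)|^2\le2$, and $\im u(x)=\kappa S(x)$ whenever $|S(x)|\le3K$;
\item $|\alpha(x,b)|\le C_1\kappa$ for an absolute constant $C_1$;
\item for every $x$,
\[
\sum_{b=1}^\ell\big(1+\ii\alpha(x,b)\big)u(x)=\sum_{b=1}^\ell\big(1+\ii\alpha(x^b,b)\big)u(x^b).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $d=\ell-1$ and $y_b=\sigma_bx_ax_b$ for $b\ne a$, so that $S=\sum_{b\neq a}y_b$. Everything below depends on $x$ only through the $y_b$, which gives the invariance. Flipping $b\ne a$ negates $y_b$ alone. Flipping $a$ negates $S$.

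\smallskip\noindent\textbf{The imaginary part.} Fix a smooth even function $G:\R\to[0,1]$ that equals $1$ on $[-4,4]$ and vanishes outside $[-5,5]$. Let $q(s)=\kappa G(s/K)$, and for real $S$ define
\[
B(S)=\frac{d+S}2\,q(S-1)-\frac{d-S}2\,q(S+1).
\]
This function is odd. It equals $\kappa S$ for $|S|\le3K$ and vanishes for $|S|\ge6K$. Its derivative is
\[
\frac{q(S-1)+q(S+1)}2+\frac S2\big(q'(S-1)+q'(S+1)\big)+\frac d2\big(q'(S-1)-q'(S+1)\big).
\]
We have $|q'|=O(\kappa/K)$, $|q''|=O(\kappa/K^2)$ and $d\le K^2$. Hence $B$ is $O(\kappa)$-Lipschitz, and $|B|=O(\kappa K)=O(\Delta)$.

Define a flow on the hypercube by
\[
F(x,a)=2B(S(x)),\qquad F(x,b)=-2y_b\,q(S(x)-y_b)\quad(b\ne a).
\]
It satisfies $F(x^b,b)=-F(x,b)$ for all $b$. Exactly $(d+S)/2$ of the $y_b$ equal $1$, so $\sum_{b\ne a}y_b\,q(S-y_b)=B(S)$. Therefore
\begin{equation}\label{eq:conserve}
\sum_{b=1}^\ell F(x,b)=0 .
\end{equation}

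\noindent\textbf{The modulus.} Define $Q$ on $\{-d,-d+2,\dots,d\}$ by $Q(-d)=1$ and
\begin{equation}\label{eq:Q}
Q(s+1)-Q(s-1)=-2q(s)\big(B(s+1)+B(s-1)\big).
\end{equation}
The right side is odd in $s$, so $Q$ is even. There are $O(K)$ nonzero increments, each of size $O(\kappa\Delta)$, so $|Q-1|=O(\Delta^2)$. For small $c_0$ we thus have $Q\in[1/2,2]$ and $|B|\le1/2$. The function $R=\sqrt{Q-B^2}$ is then even and at least $1/2$. Set
\[
u(x)=R(S(x))+\ii B(S(x)).
\]
This gives (i).

\smallskip\noindent\textbf{The corrections.} By \eqref{eq:conserve}, property (iii) follows once we choose $\alpha$ so that, for all $x$ and $b$,
\begin{equation}\label{eq:edge}
\big(1+\ii\alpha(x,b)\big)u(x)-\big(1+\ii\alpha(x^b,b)\big)u(x^b)=\ii F(x,b).
\end{equation}
For $b=a$, take $\alpha=0$. This works because $R$ is even and $B$ is odd.

For $b\ne a$, write $u(x)=R_0+\ii B_0$, $u(x^b)=R_1+\ii B_1$ and $F=F(x,b)$. Take
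\[
\alpha=\alpha(x,b)=\frac{F-(B_0-B_1)}{R_0+R_1}.
\]
This is $O(\kappa)$, which gives (ii). Also $\alpha(x^b,b)=-\alpha$, so the left side of \eqref{eq:edge} equals $u(x)-u(x^b)+\ii\alpha\,(u(x)+u(x^b))$. Its imaginary part is $B_0-B_1+\alpha(R_0+R_1)=F$. Its real part is
\[
R_0-R_1-\alpha(B_0+B_1)=\frac{|u(x)|^2-|u(x^b)|^2-F\,(B_0+B_1)}{R_0+R_1},
\]
which vanishes by \eqref{eq:Q} with $s=S(x)-y_b$.
\end{proof}

\subsection{The Hard Distribution}\label{sec:dist}

Form $\lfloor n/2^{\ell-1}\rfloor$ disjoint \emph{blocks} of $2^{\ell-1}$ agents each. Within a block, identify the agents with the antipodal pairs $\{x,-x\}$ in $\{\pm1\}^\ell$. Thus $x$ and $-x$ are two names for the same agent, while $x$ and $x^b$ are different agents.

To draw an item from $\D$, each block independently draws a uniform type $(a,\sigma)$ and a uniform phase $\theta\in\R/2\pi\mathbb Z$. With $u$ the function of that type, agent $x$ of the block has value
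\begin{equation}\label{eq:value}
X_x=\frac12+\frac14\re\big(e^{\ii\theta}u(x)\big)+Z_x .
\end{equation}
Here each agent has her own independent $Z_x$, uniform on $[-\Delta/K,\Delta/K]$. An agent outside the blocks uses the same formula with $u=1$ and her own independent phase.

For small $c_0$, all values lie in $[1/10,1]$. Each value is symmetric about its mean $1/2$. The variables $Z_x$ ensure that $\D$ has a density.

\begin{lemma}\label{lem:sep}
The distribution $\D$ is $(1/2,\Delta,p)$-separated.
\end{lemma}

\begin{proof}
All means equal $1/2$, so we must show that any two values differ by at least $\Delta/2$ with probability at least $p$.

Two agents that do not share a block have independent values. With probability at least $1/3$, the first value is at least $\frac12+\frac1{16}-\frac\Delta4$. With probability $1/2$, the second is at most $1/2$. This suffices when $c_0$ is small.

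Now take $x'\ne\pm x$ in the same block. The signs $z_b=x_bx'_b$ are not all equal. Fix an index $a_0$ whose sign occurs at most $\ell/2$ times. The type has $a=a_0$ with probability $1/\ell$, and we condition on this event. Then
\[
S(x)=U+W,\qquad S(x')=U-W,
\]
where $U$ collects the terms with $z_b=z_a$ and $W$ collects the others. These are independent sums of uniform signs. The sum $U$ has at most $\ell/2$ terms, and $W$ has between $\ell/2$ and $\ell$ terms. Chebyshev's inequality gives $\Pr[|U|\le K]\ge1/2$. A binomial estimate, proved in Appendix~\ref{app:lower}, gives
\begin{equation}\label{eq:binom}
\Pr\big[K\le|W|\le2K\big]\ge\tfrac13e^{-8K^2/\ell}.
\end{equation}
When both events occur, Lemma~\ref{lem:cube}(i) yields $|u(x)-u(x')|\ge2\kappa K=8\Delta$. With probability $2/3$ over $\theta$, we then have
\[
|X_x-X_{x'}|\ge\frac14\cdot\frac{8\Delta}2-\frac{2\Delta}K\ge\frac\Delta2 .
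\]
The total probability is at least $e^{-8K^2/\ell}/(9\ell)$, which is at least $p$ by \eqref{eq:params}.
\end{proof}

\subsection{The Adversary}\label{sec:adv}

We use the following standard fourth-moment bound, which is proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:anti}
Let $Y$ be a finite sum of independent bounded centered random variables $Y_r$, each with $\E Y_r^4\le3(\E Y_r^2)^2$. Then $\Pr\big[Y\ge\frac18\sqrt{\E Y^2}\big]\ge1/40$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\omega=\arctan(2C_1\kappa)$. In each block, the adversary independently draws a uniform \emph{target} $(x^*,b^*)\in\{\pm1\}^\ell\times[\ell]$, which it keeps for all items. For each item and block, it then draws a sign $t\in\{\pm1\}$ with mean
\[
\alpha(x^*,b^*)/\tan\omega\in[-1/2,1/2],
\]
where $\alpha$ belongs to the type of that item in that block. Given the targets and the types, the signs are independent of one another, of the phases, and of the $Z$'s. The adversary sets $\hat\theta=\theta-t\omega$ and, for every agent $x$ of the block, reports
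\[
\frac12+\frac14\re\big(e^{\ii\hat\theta}u(x)\big).
\]
Values of agents outside the blocks are reported exactly. Each error is at most $\omega+\Delta/K=O(\Delta/\Lambda)$, as required.

\smallskip\noindent\textbf{What the algorithm learns.} The phases $\theta$ are independent and uniform. Hence the phases $\hat\theta$ are also independent and uniform, and they are independent of the targets, types, signs and $Z$'s. Condition on all types, all phases $\hat\theta$, the values of the agents outside the blocks, and the algorithm's random bits. This fixes the allocation. The targets, signs and $Z$'s still have the law described above, and they are independent across blocks.

Suppose that some agent receives fewer than $m/(20n)$ items. The largest bundle has at least $m/n$ items, and all values lie in $[1/10,1]$. Her envy is then at least $m/(20n)$, which exceeds the claimed bound. So we may assume that every bundle has at least $m/(20n)$ items.

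\smallskip\noindent\textbf{Some target has nonnegative expected envy.} Fix a block, and use the subscript $j$ for the data of item $j$ in this block. Note that $e^{\ii t\omega}=\cos\omega+\ii t\sin\omega$. If the target is $(x,b)$, the conditional expected value of item $j$ to agent $x$ is therefore
\[
f_j(x,b)=\frac12+\frac{\cos\omega}4\re\Big(e^{\ii\hat\theta_j}\big(1+\ii\alpha_j(x,b)\big)u_j(x)\Big).
\]
In that case, the conditional expected envy of $x$ for $x^b$ is
\[
E(x,b)=\sum_{j\in A_{x^b}}f_j(x,b)-\sum_{j\in A_x}f_j(x,b).
\]
Sum over all $(x,b)$, and substitute $x^b$ for $x$ in the first term. Lemma~\ref{lem:cube}(iii) gives
\[
\sum_{x,b}E(x,b)=\sum_x\sum_{j\in A_x}\sum_b\big(f_j(x^b,b)-f_j(x,b)\big)=0 .
\]
Hence some pair $(x,b)$ has $E(x,b)\ge0$. This pair is the target with probability $1/(\ell2^\ell)$.

\smallskip\noindent\textbf{From expected envy to envy.} Given this target, the envy of $x$ for $x^b$ is $E(x,b)+Y$. Here $Y$ is a linear combination of the independent variables $t_j-\E t_j$ and $Z_{x,j}$, for $j\in A_x\cup A_{x^b}$. The ratio of the fourth moment to the squared variance is at most $7/3$ for the former and equals $9/5$ for the latter. The variables $Z_{x,j}$ alone give
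\[
\E Y^2\ge\frac{m}{10n}\cdot\frac{\Delta^2}{3K^2}.
\]
By Lemma~\ref{lem:anti} and $K\le\Lambda$, the envy is at least $\frac{\Delta}{44\Lambda}\sqrt{m/n}$ with probability at least $1/40$.

Each block thus produces this much envy with probability at least $1/(40\ell2^\ell)$, independently of the other blocks. There are at least $n/2^\ell$ blocks, and $\ell4^\ell\le8^\ell\le n^{3/4}$. The probability that no block does so is at most $\exp(-n^{1/4}/40)$.
\end{proof}

\section{Worst-Case True Valuations}\label{sec:upper}

We now show that no separated instance is much harder than the one above. Section~\ref{sec:alg} gives the algorithm and reduces its analysis to a bound on the value of a linear program. Sections~\ref{sec:grad} and~\ref{sec:margin} prove that bound. Section~\ref{sec:app} returns to stochastic values.

\begin{theorem}[Upper bound for worst-case noise]\label{thm:upper}
There are absolute constants $c,C>0$ and a randomized polynomial-time algorithm, given only $\hat v$ and $\varepsilon$, with the following guarantee. Let $v^*\in[0,1]^{n\times m}$ be $(\beta,\Delta,p)$-separated, let $|\hat v_{ij}-v^*_{ij}|\le\varepsilon$ for all $i,j$, and let $\delta\in(0,1)$. If
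\begin{equation}\label{eq:conditions}
\varepsilon\le\frac{c\,\beta^2\Delta}{\Lambda\log\frac2{\beta\Delta}}
\qquad\text{and}\qquad
m\ge\frac{C\,n\log^2n\,\log(n/\delta)}{\beta^8\Delta^6p^2},
\end{equation}
then the output is envy-free with probability at least $1-\delta$.
\end{theorem}

\subsection{A Robust Linear Program}\label{sec:alg}

For a real $n\times m$ matrix $v$, define its \emph{robust margin} as
\begin{equation}\label{eq:LP}
\gamma(v,\varepsilon)=\max_{y\in[-1,1]^{n\times m}}\ \min_{i\ne k}\ \avg_j\Big[v_{ij}(y_{ij}-y_{kj})-\varepsilon|y_{ij}-y_{kj}|\Big].
\end{equation}
With auxiliary variables for the absolute values, this is a linear program of polynomial size. The algorithm computes an optimal $y$ for $\gamma(\hat v,\varepsilon)$. It then allocates the items independently, giving item $j$ to agent $i$ with probability
\[
x_{ij}=\frac1n+\frac1{2n}\Big(y_{ij}-\frac1n\sum_ky_{kj}\Big)\in\Big[0,\frac2n\Big].
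\]
Noise on an item affects expected envy only to the extent that two agents receive the item with different probabilities. The program charges exactly this amount, so it can tolerate noise far larger than its own margin.

\begin{lemma}\label{lem:margin}
There is an absolute constant $c_1\in(0,1)$ such that, if $v\in[0,1]^{n\times m}$ is $(\beta,\Delta,p)$-separated and $\varepsilon\le c_1\beta^2\Delta/(\Lambda\log\frac2{\beta\Delta})$, then
\[
\gamma(v,\varepsilon)\ge\gamma_0:=\frac{c_1\beta^4\Delta^3p}{\log(1+2n)} .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, given Lemma~\ref{lem:margin}]
Take $c=c_1/2$. Using the error bound twice, for all $i\ne k$ we have
\[
\avg_j\,v^*_{ij}(y_{ij}-y_{kj})\ge\gamma(\hat v,\varepsilon)\ge\gamma(v^*,2\varepsilon)\ge\gamma_0 .
\]
So $v^*_i(A_i)-v^*_i(A_k)$ has mean at least $\gamma_0m/(2n)$. It is a sum of $m$ independent variables in $[-1,1]$, each with variance at most $4/n$. By Bernstein's inequality, it is negative with probability at most $\exp(-\gamma_0^2m/(36n))$. A union bound over the pairs $(i,k)$ completes the proof.
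\end{proof}

\subsection{Gradient Estimates on Eulerian Graphs}\label{sec:grad}

A dual solution of \eqref{eq:LP} will give a weighted directed graph on the agents, which plays the role of the hypercube in Section~\ref{sec:lower}. We need estimates that hold for every such graph.

An \emph{arc} is an ordered pair $e=(i,k)$ of distinct agents. In sums over $e$, the letters $i$ and $k$ denote its tail and head. Let $w_e\ge0$ be weights with $\sum_ew_e=1$ that are \emph{Eulerian}, meaning that $d_i:=\sum_kw_{ik}=\sum_kw_{ki}$ for all $i$. Let $\mu_i=(d_i+1/n)/2$. This is a probability vector with $\mu_i\ge1/(2n)$ and $d_i\le2\mu_i$.

Norms and inner products of functions on agents are taken with respect to $\mu$. Norms of functions on arcs are taken with respect to $w$. For $f:[n]\to\R$ and $T>0$, define
\[
\nabla_ef=f_i-f_k,\qquad (Lf)_i=\frac1{\mu_i}\sum_kw_{ik}(f_i-f_k),\qquad P_T=(I+TL)^{-1}.
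\]
Because $w$ is Eulerian, the adjoint $L^*$ is the same operator for the reversed graph. At a minimum of $f$ we have $Lf\le0$, so $(I+TL)f\ge0$ implies $f\ge0$. It follows that $P_T$ exists, and that both $P_T$ and $P_T^*$ are stochastic matrices. Both are therefore contractions in $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$.

For any differentiable $\Phi$, the Eulerian property gives $\sum_ew_e(\Phi(f_k)-\Phi(f_i))=0$. Hence
\begin{equation}\label{eq:chain}
\langle\Phi'(f),Lf\rangle=\sum_ew_e\big[\Phi(f_k)-\Phi(f_i)-\Phi'(f_i)(f_k-f_i)\big].
\end{equation}
In particular, $\langle f,Lf\rangle=\frac12\|\nabla f\|_2^2$.

\begin{lemma}\label{lem:grad}
Let $f=P_T\psi$ or $f=P_T^*\psi$. For every $a>0$,
\[
\|\nabla f\|_1^2\le\frac8T\,\big(a+\|\psi\|_1\big)\,\big\langle|\psi|,\ \log(1+|f|/a)\big\rangle .
\]
\end{lemma}

\begin{proof}
By reversing the graph, it suffices to treat $f=P_T\psi$. Take $\Phi'(s)=\sign(s)\log(1+|s|/a)$, so that $\Phi''(s)=1/(a+|s|)$. We have $TLf=\psi-f$ and $f\,\Phi'(f)\ge0$. By \eqref{eq:chain} and Taylor's theorem,
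\[
\frac T2\sum_ew_e\frac{(\nabla_ef)^2}{a+|f_i|+|f_k|}\le\langle\Phi'(f),\psi-f\rangle\le\big\langle|\psi|,\log(1+|f|/a)\big\rangle .
\]
Also, $\sum_ew_e(a+|f_i|+|f_k|)\le a+4\|f\|_1\le4(a+\|\psi\|_1)$. The lemma follows from the Cauchy--Schwarz inequality.
\end{proof}

Next, suppose that each item $j$ comes with a function $\varphi_j$ on the arcs, such that
\begin{equation}\label{eq:phi}
|\varphi_{ej}|\le1/p\quad\text{for all }e,j,\qquad\qquad\avg_j|\varphi_{ej}|\le1\quad\text{for all }e.
\end{equation}
In the application, $\varphi_{ej}$ selects the items on which the endpoints of $e$ disagree. Define $b_j:[n]\to\R$ by requiring that
\[
\langle b_j,f\rangle=\sum_ew_e\varphi_{ej}\nabla_ef\qquad\text{for all }f.
\]
Then $\|b_j\|_\infty\le4/p$ and $\avg_j\|b_j\|_1\le2$. Set $\psi^T_j=P_Tb_j$ and $g^T_j=T\psi_j^T$, so that
\begin{equation}\label{eq:split}
b_j=Lg_j^T+\psi_j^T,\qquad\|g_j^T\|_\infty\le4T/p .
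\end{equation}

\begin{lemma}\label{lem:local}
Let $H=\log(1+2n)$ and $T\in\{1,2,4,\dots\}$. Under \eqref{eq:phi}, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\avg_j\|\nabla g_j^T\|_2^2\le4/p$ and $\avg_j\|\psi_j^T\|_2^2\le1/(2pT)$.
\item $\avg_j\|\psi^T_j\|_1\le M_T:=\min\{2,\,4\sqrt{H/T}\}$.
\item $\avg_j\|\nabla g^T_j\|_1\le C\Lambda\log(2+T/H)$. If $p\ge1/H$, the logarithmic factor can be omitted.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(a)} Taking the inner product of \eqref{eq:split} with $g_j^T$ gives
\[
\tfrac12\|\nabla g_j^T\|_2^2+T\|\psi_j^T\|_2^2=\langle b_j,g_j^T\rangle\le\|\varphi_j\|_2\,\|\nabla g_j^T\|_2 .
\]
Thus $\|\nabla g_j^T\|_2\le2\|\varphi_j\|_2$ and $T\|\psi_j^T\|_2^2\le\frac12\|\varphi_j\|_2^2$. By \eqref{eq:phi}, $\avg_j\|\varphi_j\|_2^2\le1/p$.

\smallskip\noindent\textbf{(b)} The bound $2$ holds because $P_T$ is a contraction. For an agent $z$, let $h_z=P_T^*(\one_z/\mu_z)$, where $\one_z$ is the indicator of $z$. Then $\psi_j^T(z)=\langle b_j,h_z\rangle$, so \eqref{eq:phi} gives $\avg_j|\psi_j^T(z)|\le\|\nabla h_z\|_1$. We have $\|\one_z/\mu_z\|_1=1$ and $\|h_z\|_\infty\le2n$. Lemma~\ref{lem:grad} with $a=1$ yields $\|\nabla h_z\|_1^2\le16H/T$. Now average over $z\sim\mu$.

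\smallskip\noindent\textbf{(c)} Note that $\log n\le H\le3\log n$. If $p\ge1/H$, then part (a) gives $\avg_j\|\nabla g_j^T\|_1\le2/\sqrt p=O(\Lambda)$. So assume that $p<1/H$, and put
\[
\rho=\min\Big\{H,\ \log\Big(1+\frac1{pH}\Big)\Big\}.
\]
Then $\rho\ge\log2$ and $\sqrt{H\rho}=O(\Lambda)$.

We bound the change in $g^t_j$ when $t$ is doubled. Fix $t\in\{1,2,4,\dots\}$, and write $\psi_j=\psi_j^t$, $M=M_t$ and $f_j=P_{2t}\psi_j$. From \eqref{eq:split} we get $(I+2tL)(g_j^{2t}-g_j^t)=t\psi_j$, that is,
\[
g_j^{2t}-g_j^t=tf_j .
\]
Let $a_j=M+\|\psi_j\|_1$ and $J=\avg_j\big\langle|\psi_j|,\log(1+|f_j|/a_j)\big\rangle$. Apply Lemma~\ref{lem:grad} to each $f_j$, then Cauchy--Schwarz over $j$, and then part (b). This gives
\begin{equation}\label{eq:step}
\big(\avg_j\|\nabla f_j\|_1\big)^2\le\frac{12M}{t}\,J .
\end{equation}

We bound $J$ in two ways. First, $|f_j|\le2n\|f_j\|_1\le2na_j$, so $J\le MH$. Second, the weights $\mu_z|\psi_j(z)|/(mM)$ on the pairs $(j,z)$ have total mass at most $1$. Place the missing mass on an extra point where $f$ is zero. Since $a_j\ge M$, Jensen's inequality gives
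\[
J\le M\log\Big(1+\frac{\avg_j\langle|\psi_j|,|f_j|\rangle}{M^2}\Big)\le M\log\Big(1+\frac1{2ptM^2}\Big).
\]
The last step uses $\langle|\psi_j|,|f_j|\rangle\le\|\psi_j\|_2^2$ and part (a).

Let $\tau=\min\{t,H\}$, so that $4\tau\le tM^2\le16\tau$. Multiplying \eqref{eq:step} by $t^2$, we obtain
\[
\big(\avg_j\|\nabla(g_j^{2t}-g_j^t)\|_1\big)^2\le192\,\tau\min\Big\{H,\log\Big(1+\frac1{p\tau}\Big)\Big\}\le192\,\tau\Big(\rho+\log\frac H\tau\Big).
\]
Take square roots and sum over the powers of two $t<T$. The terms with $t\le H$ contribute $O(\sqrt{H\rho})$ in total, because $\sum_{r\ge0}2^{-r/2}\sqrt{r+1}$ converges. There are $O(\log(2+T/H))$ other terms, and each is $O(\sqrt{H\rho})$. Finally, $\avg_j\|\nabla g_j^1\|_1\le4\avg_j\|\psi_j^1\|_1\le8$. The triangle inequality completes the proof.
\end{proof}

\subsection{Bounding the Robust Margin}\label{sec:margin}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
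Write $\gamma=\gamma(v,\varepsilon)$. For small $c_1$ we have $\varepsilon\le\beta/2$.

\smallskip\noindent\textbf{The dual.} Consider pairs $(\lambda,\xi)$, where $\lambda$ is a probability vector on the arcs and $|\xi_{ej}|\le\varepsilon\lambda_e$ for all $e,j$. These pairs form a polytope. Put $F_{ej}=\lambda_ev_{ij}+\xi_{ej}$. The inner minimum in \eqref{eq:LP} equals the minimum, over this polytope, of $\avg_j\sum_eF_{ej}(y_{ij}-y_{kj})$. By the minimax theorem, some pair $(\lambda,\xi)$ satisfies
\[
\avg_j\sum_i|r_{ij}|=\gamma,\qquad\text{where}\quad r_{ij}=\sum_kF_{(i,k),j}-\sum_kF_{(k,i),j}.
\]

\noindent\textbf{An Eulerian graph.} Use a bar for averages over items. We have $\bar F_e=\lambda_e\bar v_i+\bar\xi_e\ge\beta\lambda_e/2$. The net outflow of $\bar F$ at $i$ is $\bar r_i$, and $\sum_i|\bar r_i|\le\gamma$. We can therefore add weights $F'_e\ge0$ of total mass at most $\gamma/2$, on arcs from agents with $\bar r_i<0$ to agents with $\bar r_i>0$, so that $\bar F+F'$ is Eulerian. Let $W\ge\beta/2$ be its total weight, and set $w=(\bar F+F')/W$.

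Let $u_{ij}=v_{ij}/\bar v_i\in[0,1/\beta]$ be the normalized values, and let $u_j$ be their $j$th column. For each arc $e=(i,k)$,
\[
Ww_eu_{ij}=F_{ej}+\big(\bar\xi_eu_{ij}-\xi_{ej}\big)+F'_eu_{ij}.
\]
The middle term has absolute value at most $2\varepsilon\lambda_e/\beta\le4\varepsilon Ww_e/\beta^2$. Multiply by $\nabla_eg/W$ and sum over the arcs. For every $g:[n]\to\R$, this gives
\begin{equation}\label{eq:harmonic}
\langle u_j,Lg\rangle=\sum_ew_eu_{ij}\nabla_eg\le\frac{4\varepsilon}{\beta^2}\|\nabla g\|_1+\frac2\beta\Big(\sum_i|r_{ij}|+\frac\gamma\beta\Big)\|g\|_\infty .
\end{equation}

\noindent\textbf{Using separation.} For each arc, the set $I_e=\{j:|\nabla_eu_j|\ge\Delta\}$ contains at least $pm$ items. Define $\varphi_{ej}=\frac m{|I_e|}\sign(\nabla_eu_j)$ for $j\in I_e$, and $\varphi_{ej}=0$ otherwise. Then \eqref{eq:phi} holds, and $\avg_j\langle b_j,u_j\rangle\ge\Delta$. By \eqref{eq:split}, \eqref{eq:harmonic} and Lemma~\ref{lem:local},
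\begin{align*}
\Delta&\le\avg_j\langle u_j,Lg_j^T\rangle+\avg_j\langle u_j,\psi_j^T\rangle\\
&\le\frac{C\varepsilon\Lambda}{\beta^2}\log\Big(2+\frac TH\Big)+\frac{16\gamma T}{\beta^2p}+\frac4\beta\sqrt{\frac HT}.
\end{align*}
Let $T$ be the smallest power of two that is at least $144H/(\beta\Delta)^2$. The last term is then at most $\Delta/3$. For small $c_1$, so is the first term. Hence
\[
\gamma\ge\frac{\beta^2p\Delta}{48T}\ge\frac{\beta^4\Delta^3p}{48\cdot288\,H}.\qedhere
\]
\end{proof}

If $p\ge1/\log n$, the last sentence of Lemma~\ref{lem:local}(c) shows that the factor $\log\frac2{\beta\Delta}$ can be dropped from Lemma~\ref{lem:margin}, and hence from \eqref{eq:conditions}.

\subsection{Applications of Theorem~\ref{thm:upper}}\label{sec:app}

A large sample from a separated distribution is a separated matrix with high probability. This gives the following corollary, whose proof appears in Appendix~\ref{app:upper}.

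\begin{corollary}\label{cor:stochastic}
Let the columns of $v^*$ be i.i.d.\ draws from a $(\beta,\Delta,p)$-separated distribution. Suppose that \eqref{eq:conditions} holds, with suitable absolute constants $c$ and $C$. Then, against every $\varepsilon$-adversary, the algorithm of Theorem~\ref{thm:upper} outputs an envy-free allocation with probability at least $1-\delta$.
\end{corollary}

Say that $\D$ \emph{tolerates} noise $\varepsilon$ if some algorithm, which may depend on $\D$, outputs an envy-free allocation with probability tending to $1$ as $m\to\infty$, uniformly over $\varepsilon$-adversaries. Let $\varepsilon^*(n,\beta,\Delta,p)$ be the supremum of the noise levels tolerated by every $(\beta,\Delta,p)$-separated distribution on $[0,1]^n$. Theorem~\ref{thm:lower} and Corollary~\ref{cor:stochastic} together give the threshold.

\begin{corollary}[Noise threshold]\label{cor:threshold}
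For all $n\ge n_0$, $\beta\in(0,1/2]$ and $\Delta,p\in(0,c_0]$,
\[
\frac{c\,\beta^2}{\log\frac2{\beta\Delta}}\cdot\frac{\Delta}{\Lambda(n,p)}\ \le\ \varepsilon^*(n,\beta,\Delta,p)\ \le\ C\,\frac{\Delta}{\Lambda(n,p)} .
\]
\end{corollary}

The two results also show that the obstruction can require polynomially many agents. Take $n$ large, and apply Theorem~\ref{thm:lower} with $\Delta=c_0$ and $p=1/n$. The resulting distribution does not tolerate noise $C/\log n$. Its marginal on any $k\ge2$ agents is still separated, so that marginal tolerates noise $c/\log k$. Thus there is an absolute constant $c'>0$ such that any group of at most $n^{c'}$ of these agents can divide the items among themselves without envy, at a noise level where the $n$ agents together cannot.

\appendix

\section{Missing proofs from Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of \eqref{eq:params}]
We have $\ell\ge16$ and $\log\frac1{9p\ell}\ge8$. Both terms in the definition of $K$ are therefore at least $\sqrt\ell$. The inequality $e^{-8K^2/\ell}\ge9p\ell$ follows from the second term.

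The function $s\mapsto s\log(1+\frac1{ps})$ is increasing, and $\ell\le\log n$. Together with $K\le\ell$ and $K^2\le\ell\log(1+\frac1{p\ell})$, this gives $K\le\Lambda$.

For the reverse bound, first suppose that $\ell=\lfloor1/(9e^8p)\rfloor$. Then $K\ge\sqrt\ell\ge c/\sqrt p\ge c\Lambda$, where the last step uses $\log(1+s)\le s$. Otherwise $\ell\ge c\log n$, and
\[
\log\Big(1+\frac1{p\log n}\Big)\le\log\Big(1+\frac1{p\ell}\Big)\le3+\log\frac1{9p\ell}\le2\log\frac1{9p\ell}.
\]
So both terms in the definition of $K$ are at least $c\Lambda$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:binom}]
Let $W$ be a sum of $N\in[\ell/2,\ell]$ uniform signs, and let $h$ be the binary entropy in nats. We use the standard bound $\binom Nk\ge e^{Nh(k/N)}/\sqrt{2N}$ (see \cite[Chapter~10, Lemma~7]{MacS}), together with $\log2-h(\frac{1+s}2)\le s^2$. Let $z$ be an integer with the parity of $N$ and with $K\le|z|\le2K$. Then $|z|\le\ell/2\le N$, and
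\[
\Pr[W=z]\ge\frac{e^{-z^2/N}}{\sqrt{2N}}\ge\frac{e^{-8K^2/\ell}}{\sqrt{2\ell}} .
\]
There are at least $2\lfloor K/2\rfloor\ge K/2\ge\sqrt\ell/2$ such integers, and $1/(2\sqrt2)>1/3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anti}]
Let $s^2=\E Y^2$, which we may assume is positive. Independence gives $\E Y^4\le3s^4$. H\"older's inequality gives $s^2\le(\E|Y|)^{2/3}(\E Y^4)^{1/3}$, so $\E|Y|\ge s/\sqrt3$. Since $Y$ is centered, Cauchy--Schwarz yields
\[
\frac s{2\sqrt3}\le\E\max\{Y,0\}\le\frac s8+s\sqrt{\Pr[Y\ge s/8]} .
\]
Finally, $\big(\frac1{2\sqrt3}-\frac18\big)^2>\frac1{40}$.
\end{proof}

\section{Missing proofs from Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Corollary~\ref{cor:stochastic}]
Let $\bar v_i=\avg_jv^*_{ij}$. By Hoeffding's inequality, $|\bar v_i-\E X_i|\le\beta^2\Delta/8$ for all $i$, except with probability $2n\exp(-\beta^4\Delta^2m/32)$. On this event, $\bar v_i\ge\beta/2$ and $|1/\bar v_i-1/\E X_i|\le\Delta/4$.

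By the Chernoff bound, except with probability $n^2\exp(-pm/8)$, every pair $i\ne k$ has at least $pm/2$ items $j$ with $|v^*_{ij}/\E X_i-v^*_{kj}/\E X_k|\ge\Delta$.

When both events hold, the matrix $v^*$ is $(\beta/2,\Delta/2,p/2)$-separated. For large $C$, this has probability at least $1-\delta/2$. Since $\Lambda(n,p/2)\le\sqrt2\,\Lambda(n,p)$, Theorem~\ref{thm:upper} applies with failure probability $\delta/2$, after adjusting the constants, to every such $v^*$ and every admissible $\hat v$.
\end{proof}

\end{document}
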